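# Stable Equilibrium Payoffs in Team Zero-Sum Games Are PSPACE-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A solver for two-player zero-sum games reports nearly the same payoff on nearly the same input. We ask what this guarantee costs when each side is a team of independent players. Finding some Nash equilibrium of such a game was recently shown to be PPAD-complete.

We prove that finding equilibria with stable payoffs is PSPACE-complete. The lower bound applies to *every* way of choosing approximate equilibria whose payoff does not jump under arbitrarily small changes of the input. It holds for 2 vs. 2 polymatrix games, with inverse polynomial tolerance both in the equilibrium condition and in the size of the jumps. In particular, every continuous selection of exact equilibrium payoffs is PSPACE-hard to approximate. Against a single adversary, an NP oracle suffices.

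The reduction does not depend on the selection. It produces a game with both high and low equilibria, and an exponentially long deformation of that game determines which kind a stable solver must return.

## 1 Introduction

The equilibrium strategies of a matrix game can change abruptly when its entries are perturbed, but the equilibrium payoff cannot. By the minimax theorem, it moves no more than the entries do. This makes the payoff meaningful when the entries are rounded or estimated, and every correct solver inherits the guarantee.

In a *team zero-sum game*, several players maximize a common function, several others minimize it, and everyone randomizes independently. Anagnostides, Panageas, Sandholm, and Yan [2026] proved that finding an approximate Nash equilibrium is PPAD-complete, already for 2 vs. 2 polymatrix games. Bernasconi, Castiglioni, Celli, and Hollender [2026] obtained this independently. These results concern finding an arbitrary equilibrium. Equilibria of a team game can have very different payoffs, so a correct solver may give unrelated assessments of two almost identical games. How hard is it to avoid this?

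We impose a weak requirement. The *format* of a game specifies its teams and the number of actions of each player.

**Definition 1.1.** A function $V$ on a class of games with rational entries is an *$\epsilon$-stable rule* if

1. $V(G)$ is the maximizers' payoff in some $\epsilon$-approximate Nash equilibrium of $G$; and
2. for each format there is a $\delta>0$ such that $|V(G)-V(G')|\le\epsilon$ whenever $G$ and $G'$ have that format and their entries differ by at most $\delta$.

The tolerance $\epsilon$ may depend on the format, and $\delta$ may be arbitrarily small. The strategies themselves are allowed to jump. We assume no monotonicity and no consistency between formats.

In general-sum games, even this requirement cannot be met. Let two players choose $a_1,a_2\in\{0,1\}$, with player $i$ receiving $a_i(a_{3-i}-t)+a_{3-i}$. The equilibrium payoffs are $2-t$ for $t\le1$, $t$ for $0\le t\le1$, and $0$ for $t\ge0$. For small $\epsilon$, a stable rule followed from $t=-1$ must be near $3/2$ at $t=1/2$. Followed from $t=2$, it must be near $0$ there. Team zero-sum games have no such obstruction (Section 5), so for them the question is computational.

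### 1.1 Our results

**Table 1.** Arbitrary equilibria and equilibria with stable payoffs. The middle column is from Anagnostides et al. [2023, 2025, 2026].

| Teams | Any equilibrium | Stable payoff |
|---|---|---|
| 1 vs. 1 | P | P |
| $n$ vs. 1, $n\ge2$ | CLS-complete (precision $1/\exp$) | NP-hard, solvable with an NP oracle |
| $n$ vs. $m$, $n,m\ge2$ | PPAD-complete (precision $1/\mathrm{poly}$) | **PSPACE-complete** (precision $1/\mathrm{poly}$) |

Our main result is a lower bound against all stable rules at once.

**Theorem 1.2.** *There is a constant $c>0$ with the following property. Consider 2 vs. 2 polymatrix team zero-sum games with entries in $[-1,1]$, and let $\epsilon=cM^{-9}$, where $M$ is the largest number of actions of a player. For every $\epsilon$-stable rule $V$, approximating $V$ within $\epsilon$ is PSPACE-hard. A single polynomial-time reduction works for all $V$.*

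Hardness at inverse polynomial precision also holds for polymatrix games in which many maximizers face two minimizers with two actions each (Theorem 3.8). The lower bound is tight.

**Theorem 1.3.** *There is a polynomial-space algorithm that, given a team zero-sum game and $\epsilon>0$ in binary, outputs an $\epsilon$-approximate Nash equilibrium, and whose payoffs form an $\epsilon$-stable rule.*

**Implications for values and solvers.** The games of one format form a compact set. A continuous selection of exact equilibrium payoffs is therefore $\epsilon$-stable for every $\epsilon>0$.

**Corollary 1.4.** *Every continuous function that assigns to each 2 vs. 2 polymatrix team zero-sum game one of its equilibrium payoffs is PSPACE-hard to approximate to inverse polynomial precision.*

Theorem 1.2 also constrains solvers with powerful oracles. Take any deterministic polynomial-time algorithm that finds $\epsilon$-approximate equilibria using an oracle for PPAD, NP, or any level of the polynomial hierarchy. Unless $\mathrm{PH}=\mathrm{PSPACE}$, there are arbitrarily close games of the same format on which its payoffs differ by more than $\epsilon$.

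### 1.2 Technical approach

An equilibrium can be verified in polynomial time, so we cannot expect every equilibrium to reveal the outcome of a polynomial-space computation. The outcome has to be encoded in the choice that the rule makes.

**High and low games.** The maximizers pay for each conflicting pair of actions they use. One minimizer can fine them for not playing an action $\alpha$, and the other for not playing an action $\beta$. It is very costly for the minimizers to do both. The equilibrium payoffs of such a game avoid an interval, so a rule labels each set of conflicts *high* or *low*.

**Changing one conflict.** We show that deleting a conflict preserves the label high. So does adding a conflict from which a player can always escape at no cost. These two facts reduce the analysis of an unknown rule to combinatorics.

**Sliding and sweeping.** We encode a reversible computation as a path of conflict-free profiles. The action $\alpha$ is allowed only at the initial configuration, and $\beta$ only at accepting ones. If the machine accepts, we slide the location of $\alpha$ along the path until it meets $\beta$, which forces the label high. If it rejects, we sweep a barrier along the path until $\alpha$ is cut off, which forces the label low. Both deformations may take exponentially many steps, but they stay in one format, because at most two profiles are blocked at any time.

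**Four players.** Finally, two maximizers simulate all the others, while one minimizer checks their consistency.

### 1.3 Further related work

The closest result is that of Goldberg, Papadimitriou, and Savani [2013]. They show that computing the equilibria chosen by the Lemke–Howson algorithm, the Harsanyi–Selten procedure, and other homotopy methods is PSPACE-complete in general-sum games. Those theorems concern specified procedures. Ours concerns every procedure with stable payoffs.

The team maxmin value is a continuous function of the game. Against one adversary it is an equilibrium payoff [von Stengel and Koller, 1997] and is NP-hard to approximate [Borgs et al., 2010]. For two teams it can differ from the minmax value [Schulman and Vazirani, 2019], and in extensive form approximating it is $\Sigma_2^{\mathrm P}$-complete [Zhang, Farina, and Sandholm, 2023].

We use several existing ideas. That a stable algorithm cannot cross a gap along an interpolation is the principle behind overlap-gap lower bounds [Gamarnik, 2021]. Encoding computations in the connectivity of a solution space is standard in reconfiguration [Hearn and Demaine, 2005; Gopalan et al., 2009]. Section 4 adapts the copy gadget of Anagnostides et al. [2026] and their device of giving one player two roles; see also Hollender, Maystre, and Nagarajan [2025].

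The continuous selection in Section 5 is an instance of the classical minimax construction of critical values [Rabinowitz, 1986; Viterbo, 1992], phrased through the spanning property of Simon, Spież, and Toruńczyk [2002]. We claim no novelty for that construction, and include it to obtain the matching upper bound.

## 2 Preliminaries

**Games.** A team zero-sum game is a multilinear function $u$ of the players' mixed strategies. Maximizers receive $u$ and minimizers receive $-u$. An *$\epsilon$-equilibrium* is a mixed profile from which no unilateral deviation gains more than $\epsilon$. The function $u$ is given by a full table or, in a *polymatrix* game, as a sum of bilinear terms with one matrix for each pair of players.

We first construct games with entries bounded by some $R>1$, and divide by $R$ at the end. An $(\epsilon/R)$-stable rule on the divided games gives an $\epsilon$-stable rule on the original ones. Stability is used through the following observation.

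**Lemma 2.1.** *Let $V$ be $\epsilon$-stable on a line segment of games with rational endpoints. Suppose that an interval of length greater than $\epsilon$ contains no $\epsilon$-equilibrium payoff of any game on the segment. Then $V$ lies on the same side of the interval at both endpoints.*

*Proof.* Traverse the segment in rational steps of size at most $\delta$. The rule never takes a value in the interval, and no step can cross it. ∎

**Conflict systems.** Fix players with disjoint action sets. A *conflict* is a pair of actions of different players, and a *system* is a set $E$ of conflicts. A *profile* consists of one action per player. It is *legal* if it contains no conflict. Two legal profiles are *adjacent* if they differ for exactly one player.

An action $a$ is *available* at a legal profile $h$ if it conflicts with no action of $h$. Equivalently, $h$ stays legal when the owner of $a$ plays $a$. The actions of $h$ are themselves available. An *exit* for $p\in h$ is another action of the same player that conflicts with no action available at $h$.

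**Reversible computation.** We use the following theorem.

**Theorem 2.2** (Bennett, 1989; Lange, McKenzie, and Tapp, 2000). *Every language in PSPACE is decided by a deterministic polynomial-space Turing machine, with a constant number of tapes, in which every configuration has at most one predecessor.*

We may assume that the machine makes at least one step, and that accepting and rejecting states have no outgoing transitions.

## 3 Hardness against two binary adversaries

### 3.1 The game

The maximizers are the players of a conflict system, with $N\ge10$ actions in total. Two different maximizers own distinguished actions $\alpha$ and $\beta$. A third has just one action, denoted $\star$. We write $x_a$ for the probability of action $a$. Each of the two minimizers has actions $0$ and $1$, and they play $1$ with probabilities $y_1$ and $y_2$. Set

$$\theta=\frac1{64N^2},\qquad \zeta=\frac{\theta}{32},\qquad \mu=\frac{\zeta}{4N},\qquad \epsilon_0=\frac{\mu^2}{10}.$$

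Let $W\in[0,1]^{N\times N}$ be symmetric, with $W_{ab}=0$ whenever $a$ and $b$ have the same owner. The game is $u_W=I-C$, where

$$C(x)=\tfrac12x^\top Wx,\qquad I(x,y)=y_1(\mu-1+x_\alpha)+y_2(\mu-1+x_\beta)+\frac{y_1y_2}{\mu}.$$

The game of a system $E$ has weight $1$ on the conflicts in $E$ and $0$ elsewhere. To move between systems, we allow one additional pair $e=\{p,q\}\notin E$ with a weight $\lambda\in[0,1]$. Legality, availability, and exits then refer to $E$ alone.

**Definition 3.1.** The pair $\{p,q\}$ is *harmless* for $E$ if, at every legal profile containing $p$ and $q$, at least one of the following holds:

- an action in $\{p,q\}\setminus\{\alpha,\beta\}$ has an exit;
- both $p$ and $q$ have exits.

In particular, a pair contained in no legal profile is harmless.

### 3.2 Equilibrium payoffs

Fix $E$, possibly an additional pair $e$, and an $\epsilon_0$-equilibrium $(x,y)$ with payoff $U$. Let $c_a=(Wx)_a$ be the *cost* of action $a$, and note that $x_ac_a\le C$. The derivatives of $I$ in $y_1$ and $y_2$ are

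$$g_1=\mu-(1-x_\alpha)+y_2/\mu,\qquad g_2=\mu-(1-x_\beta)+y_1/\mu.$$

The minimizers' equilibrium conditions are

$$y_ig_i\le\epsilon_0,\qquad -(1-y_i)g_i\le\epsilon_0\qquad(i=1,2).\tag{1}$$

Since costs are nonnegative, the deviations to $\alpha$ and to $\beta$ give

$$(1-x_\alpha)(y_1-c_\alpha)\le\epsilon_0,\qquad (1-x_\beta)(y_2-c_\beta)\le\epsilon_0.\tag{2}$$

Call $\alpha$ *pinned* if $y_1>2\mu$, and $\beta$ *pinned* if $y_2>2\mu$. No other action is pinned. Moving the probability of an unpinned action $a$ to an action $a'$ of the same player gives

$$x_a(c_a-c_{a'}-2\mu)\le\epsilon_0.\tag{3}$$

Call an action *heavy* if its probability is at least $1/(4N)$. Every player has a heavy action.

**Lemma 3.2.** *Suppose that $U\ge-\theta$.*

1. *At most one action is pinned. A pinned action has probability at least $1-2\mu$, so it is the only heavy action of its owner.*
2. *We have $-C-4\mu\le U\le-C+2\mu$.*
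3. *Every profile $h$ of heavy actions is legal, and the probabilities of the actions unavailable at $h$ sum to at most $\mu/4$.*

*Proof.* By (1),
$$I=y_1g_1+y_2(\mu-1+x_\beta)\le\epsilon_0+\mu\le2\mu.$$
This proves the upper bound in item 2 and shows that $C\le2\theta$.

Suppose that $\alpha$ is pinned; the case of $\beta$ is symmetric. Then $g_2>1$, so $y_2\le\epsilon_0$ and $\beta$ is not pinned. Let $d=1-x_\alpha$, and suppose that $d>2\mu$. Then $g_1\le1.1\mu-d\le-d/3$, and (1) gives $y_1\ge1/2$. Hence
$$-\theta\le U\le I\le-d/6+\epsilon_0,$$
so $d\le1/2$ and $c_\alpha\le2C\le4\theta$. But now $d(y_1-c_\alpha)\ge\mu/2>\epsilon_0$, contradicting (2). This proves item 1.

By item 1, each of $y_1(1-x_\alpha)$ and $y_2(1-x_\beta)$ is at most $2\mu$. Thus $I\ge-4\mu$, which completes item 2.

A conflict between heavy actions would give $C\ge1/(16N^2)=4\theta$, so there is none. An action $b$ that is unavailable at $h$ conflicts with a heavy action. It is therefore neither heavy nor pinned, and $c_b\ge1/(4N)$. The most likely action of its owner has cost at most $NC\le1/(32N)$. Now (3) gives $x_b\le8N\epsilon_0$. Summing over $b$ gives at most $8N^2\epsilon_0\le\mu/4$. ∎

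The next lemma locates all equilibrium payoffs above $-\theta$.

**Lemma 3.3.** *At least one of the following holds:*

- (a) *$U<-\theta$;*
- (b) *$U\ge-\zeta$;*
- (c) *the additional pair is present and not harmless, and $-\lambda-\zeta\le U\le-\lambda/2+\zeta$.*

*Proof.* Assume that $U\ge-\theta$. By Lemma 3.2(3), a heavy action outside $e$ has cost at most $\mu/4$, and a heavy action in $e$ has cost at most $\lambda+\mu/4$.

Call a player *relaxed* if it has a heavy action outside $e$. Every action $a$ of a relaxed player satisfies $x_ac_a\le3\mu$. For unpinned $a$ this follows from (3). A pinned $a$ is itself that heavy action.

For any maximizer $Q$, every term of $C$ involves a player other than $Q$. Therefore
$$C\le\sum_{a\text{ not owned by }Q}x_ac_a.\tag{4}$$
If at most one player is not relaxed, this gives $C\le3N\mu$, and (b) follows from Lemma 3.2(2).

Otherwise $e=\{p,q\}$ is present, and $p$ and $q$ are the only heavy actions of their owners. Then $x_p,x_q\ge3/4$, so $C\ge\lambda x_px_q\ge\lambda/2$. Every action $a$ of the owner of $p$ satisfies $x_ac_a\le\lambda x_a+3\mu$: this is immediate for $a=p$, and follows from (3) with $a'=p$ otherwise. Applying (4) to the owner of $q$ yields
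$$\lambda/2\le C\le\lambda+3N\mu.$$
Lemma 3.2(2) now gives the inequalities in (c).

Finally, suppose that $e$ is harmless, and take a profile of heavy actions. It is legal and contains $p$ and $q$. At most one action is pinned, so Definition 3.1 provides an unpinned member of $e$, say $p$, with an exit $r$. Lemma 3.2(3) gives $c_r\le\mu/4$, and (3) gives $\lambda/2\le x_pc_p\le3\mu$. Hence $U\ge-(3N+10)\mu\ge-\zeta$. ∎

### 3.3 Consequences of stability

For the rest of this section, let $V$ be any $\epsilon_0$-stable rule on the games $u_W$. By Lemma 3.3, its value on the game of a system is either at least $-\zeta$ or less than $-\theta$. Call the system *high* or *low* accordingly.

**Lemma 3.4.** *The following hold.*

1. *Deleting a conflict from a high system leaves it high.*
2. *Adding a harmless pair to a high system leaves it high.*
3. *A system is high if some legal profile contains both $\alpha$ and $\beta$.*
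4. *Suppose that $\{\alpha,\beta\}$ is a conflict, that no other conflict involves $\beta$, and that $\alpha$ is unavailable at every legal profile not containing it. Then the system is low.*

*Proof.* **Item 1.** Decrease the weight $\lambda$ of the conflict from $1$ to $0$. For $\lambda\in[\theta/4,1]$, Lemma 3.3 excludes payoffs in $(-3\zeta,-\zeta)$. By Lemma 2.1, we still have $V\ge-\zeta$ at $\lambda=\theta/4$. For $\lambda\in[0,\theta/4]$, Lemma 3.3 excludes payoffs in $[-\theta,-\theta/2)$. Thus $V\ge-\theta/2$ at $\lambda=0$, and the resulting system is high.

**Item 2.** For every $\lambda\in[0,1]$, Lemma 3.3 excludes payoffs in $[-\theta,-\zeta)$. Apply Lemma 2.1.

**Item 3.** Let $t$ be such a profile for $E$, and let $E'=\{\{a,\star\}:a\notin t\}$. In the game of $E'$, a maximizer who switches to its action in $t$ gains at least the probability it placed elsewhere. That probability is thus at most $\epsilon_0$ in any $\epsilon_0$-equilibrium. Hence $U\ge-(N+2)\epsilon_0$, and $E'$ is high.

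Add the conflicts of $E\setminus E'$ one at a time. The only legal profile is $t$ throughout, so each is harmless. Then delete $E'\setminus E$.

**Item 4.** Suppose that an $\epsilon_0$-equilibrium has $U\ge-\theta$, and let $h$ be a profile of heavy actions. If $\alpha\in h$, then $\beta$ is unavailable, and Lemma 3.2(3) gives $x_\beta,c_\alpha\le\mu/4$. If $\alpha\notin h$, then $\alpha$ is unavailable, and $c_\beta=x_\alpha\le\mu/4$. The rest of the argument is symmetric in these two conclusions, so assume the first.

Since $\beta$ is not pinned, $y_2\le2\mu$, and (1) gives $g_2\ge-2\epsilon_0$. By the formula for $g_2$, we get $y_1\ge\mu/2$. Then (2) gives $1-x_\alpha\le4\epsilon_0/\mu<\mu/2$, so $g_1\ge\mu/2$. Consequently $y_1g_1\ge\mu^2/4>\epsilon_0$, contradicting (1). ∎

The remainder of the section uses only these four properties of $V$.

### 3.4 Encoding a computation

Fix a PSPACE-complete language and a machine for it as in Theorem 2.2.

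**Lemma 3.5.** *From an input word one can construct, in polynomial time, a system $E_0$, a legal profile $s$, and a set of* accepting *actions of player 1 with the following properties. The component of $s$ in the graph of legal profiles is a path. Some profile on this path contains an accepting action if and only if the machine accepts.*

*Proof.* Restrict the machine to a polynomial number of cells that suffices for the input. A *control node* specifies a state and the head positions. A *transition* takes a control node $\gamma$ and a tuple $a$ of scanned symbols to a control node $\gamma'$ and a new tuple $a'$ in the same cells. There are polynomially many transitions.

For each transition, choose tuples $a=a^0,\dots,a^d=a'$ in which consecutive tuples differ in exactly one cell. Join $\gamma$ to $\gamma'$ through fresh nodes with labels
$$\gamma,\ [a^0],\dots,[a^0],\ [a^0|a^1],\ [a^0|a^1],\ [a^1],\ \dots,\ [a^{d-1}|a^d],\ [a^{d-1}|a^d],\ [a^d],\ \gamma'.$$
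The label $[a^0]$ is repeated so that this path has even length at least four. The resulting graph is bipartite, with all control nodes on one side. Player 1 chooses a node on that side, and player 2 chooses a node on the other. Nonadjacent nodes conflict.

Each cell has a *content* player, who chooses a symbol, and a *lock* player, who chooses a symbol or the action *open*. We add the following conflicts.

- Different symbols of the two players of a cell conflict.
- A node $[a^i]$ conflicts with any content of a scanned cell that disagrees with $a^i$. A node $[a^{i-1}|a^i]$ conflicts with any that disagrees with both tuples.
- The action *open* of a cell conflicts with all nodes except the nodes $[a^{i-1}|a^i]$ whose tuples differ in that cell.

In a legal profile, players 1 and 2 occupy an edge. Suppose first that the edge joins two nodes labeled $[a^{i-1}|a^i]$. Only the cell being rewritten can change. Its legal (lock, content) pairs form the path
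$$(\text{old},\text{old}),\quad(\text{open},\text{old}),\quad(\text{open},\text{new}),\quad(\text{new},\text{new}).$$
Players 1 and 2 can move only at the two ends of this path, and in one way at each.

On every other edge, all locks are closed, so no cell player can move. A move keeps one endpoint of the edge and replaces the other. A fresh node has exactly one other incident edge. At a control node, the edges compatible with the tape correspond to the steps entering or leaving that configuration. There is at most one of each.

Thus each machine step is represented by a path of legal profiles, and these paths are joined end to end exactly when the steps share a configuration. The component of the initial configuration is a directed path that ends in its only halting configuration. Let $s$ be the first profile of the first step from the initial configuration, and let the accepting actions be the control nodes with an accepting state. ∎

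Call the $n$ players of $E_0$ the *core*. We add five players:

- two *flags*, with actions $\{\alpha,\bar\alpha\}$ and $\{\beta,\bar\beta\}$;
- two *pointers*, each with $n+2$ actions;
- the player with the single action $\star$.

This fixes the format. For a legal core profile $w$, let $E_w$ consist of $E_0$ and the following conflicts:

- $\{\alpha,a\}$ for every core action $a\notin w$;
- $\{\beta,a\}$ for every nonaccepting action $a$ of player 1;
- $\{\alpha,\beta\}$.

The reduction outputs the game of $E_s$. The pointers have no effect on that game. They are needed only for the deformation in Lemma 3.7.

### 3.5 Sliding and sweeping

**Lemma 3.6.** *If $w$ and $w'$ are adjacent legal core profiles and $E_w$ is high, then $E_{w'}$ is high.*

*Proof.* Let the profiles differ at player $j$. We obtain $E_{w'}$ by deleting $\{\alpha,w'_j\}$ and then adding $\{\alpha,w_j\}$. It suffices to show that the added pair is harmless.

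After the deletion, a legal profile containing $\alpha$ and $w_j$ has core $w$. Because of $\alpha$, every available core action belongs to $w$ or equals $w'_j$, and $\beta$ is unavailable. No available action conflicts with $w'_j$, so it is an exit for $w_j$. ∎

**Lemma 3.7.** *Suppose that the machine rejects, and let $v$ be an endpoint of the path containing $s$. Then $E_v$ is low.*

*Proof.* Call the restriction of a profile to the $n+2$ core and flag players its *position*. Under $E_v$, the only legal position containing $\alpha$ is $(v,\alpha,\bar\beta)$. The machine rejects, so $\beta$ is unavailable all along the core path. The component of this position is therefore a path $w^0,\dots,w^T$ with
$$w^{T-1}=(v,\bar\alpha,\bar\beta),\qquad w^T=(v,\alpha,\bar\beta).$$

A pointer with actions $\pi_1,\dots,\pi_{n+2}$ *blocks* a position $w$ through the conflicts $\{\pi_i,w_i\}$ for $i=1,\dots,n+2$. No legal profile then has position $w$. Let $D_{-1}=E_v$. For $0\le k<T$, let $D_k$ be $E_v$ together with the conflicts through which pointer number $k\bmod2$ blocks $w^k$.

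We claim that if $D_{k-1}$ is high, then so is $D_k$. Write $w=w^k$ and $w'=w^{k+1}$, and let them differ at player $j$. The pointer $\pi$ that is to block $w$ has no conflicts in $D_{k-1}$. First add $\{\pi_i,w_i\}$ for each $i\ne j$. Each of these pairs is harmless, because $\pi_j$ has no conflicts and is an exit for $\pi_i$.

Next we show that $\{\pi_j,w_j\}$ is harmless. Let $h$ be a legal profile containing it. There are two cases.

- *Some $w_i$ with $i\ne j$ is unavailable at $h$.* The only conflict of $\pi_i$ is with $w_i$, so $\pi_i$ is an exit for $\pi_j$.

- *All actions of $w$ are available at $h$.* Since $w$ is legal, replacing any actions of $h$ by those of $w$ preserves legality. The only neighbor of $w$ that can be the position of a legal profile is $w'$, because $w^{k-1}$ is blocked if it exists.

  If $h_i\ne w_i$ for some core or flag player $i$, then $i\ne j$. Replacing all the other coordinates would give a legal profile whose position is a neighbor of $w$ other than $w'$. Hence $h$ has position $w$.

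  It follows that every available core or flag action belongs to $w$ or equals $w'_j$. None of these conflicts with $w'_j$. Pointer actions conflict only with actions of $w$ and of $w^{k-1}$. The action $w'_j$ belongs to neither, since $w^{k-1}_j=w'_j$ would force $w^{k-1}=w'$. Thus $w'_j$ is an exit for $w_j$, and $w_j\notin\{\alpha,\beta\}$ because $k<T$.

We may therefore add $\{\pi_j,w_j\}$ and then delete the conflicts of the other pointer. This proves the claim.

Now suppose that $E_v$ is high. Then $D_{T-1}$ is high, and it stays high after we delete all conflicts of $\beta$ except $\{\alpha,\beta\}$. In the resulting system, a legal profile containing $\alpha$ still has position $w^T$. If $\alpha$ were available at a legal profile not containing it, that profile would have the blocked position $w^{T-1}$. So Lemma 3.4(4) shows that the system is low, a contradiction. ∎

**Theorem 3.8.** *For every $\epsilon_0$-stable rule on the games $u_W$, the system $E_s$ is high if the machine accepts and low if it rejects.*

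*Proof.* If the machine rejects and $E_s$ is high, Lemma 3.6 makes $E_v$ high at an endpoint $v$ of the path. This contradicts Lemma 3.7.

If the machine accepts, the path contains a profile $t$ with an accepting action. The system $E_t\setminus\{\{\alpha,\beta\}\}$ has a legal profile containing $\alpha$ and $\beta$, so it is high. The pair $\{\alpha,\beta\}$ is harmless for it, because $\bar\alpha$ and $\bar\beta$ have no conflicts and are exits. Thus $E_t$ is high. Applying Lemma 3.6 along the path shows that $E_s$ is high. ∎

The games $u_W$ are polymatrix with entries of size $O(N^3)$. Theorem 3.8 therefore proves PSPACE-hardness at inverse polynomial precision against two binary adversaries.

## 4 From many maximizers to two

Let $k\le N$ be the number of maximizers in $u_W$, and let $\mathcal X\subseteq[0,1]^N$ be the product of their simplices. The new game has two maximizers with $N$ actions each. We write $x$ and $x'$ for their mixed strategies multiplied by $k$. Either player can then realize every point of $\mathcal X$.

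A *test* is one of the affine functions
$$\pm(x_a-x'_a),\qquad \pm\Big(\sum_{a\in A}x_a-1\Big),$$
where $a$ is an action and $A$ is the action set of an original maximizer. The first minimizer now chooses a bit together with a test. Let $y_1$ be the probability that the bit is $1$, and let $T(x,x')$ be the expected test. This player can change either marginal while keeping the other. The second minimizer is unchanged. Define
$$F(x,x',y)=I\Big(\frac{x+x'}2,y\Big)-\frac12x^\top Wx',\qquad \tilde u_W=F-6N^2\,T.$$
This is a 2 vs. 2 polymatrix game whose largest action set has size between $N$ and $8N$. Its entries depend affinely on $W$ and are bounded by some $R=O(N^3)$.

**Lemma 4.1.** *Every $\eta$-equilibrium of $\tilde u_W$ yields a $12\eta$-equilibrium of $u_W$ whose payoff differs by at most $9\eta$.*

*Proof.* Let $v\ge0$ be the largest value of a test at $(x,x')$. Then $|T|\le v$, and the first minimizer's equilibrium condition gives
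$$6N^2T(x,x')\ge6N^2v-\eta.\tag{5}$$
Normalize each block of $x$ to obtain $\bar x\in\mathcal X$, using any distribution for a block of mass zero. Then $\|x-\bar x\|_1\le Nv$ and $\|x'-\bar x\|_1\le2Nv$. All partial derivatives of $F$ in $x$ and $x'$ have absolute value at most $N$.

For $\xi\in\mathcal X$, every test vanishes at $(\xi,\xi)$. Since $T$ is affine,
$$T(\xi,x')+T(x,\xi)-2T(x,x')=-T(x,x').$$
Add the equilibrium conditions for the two maximizers' deviations to $\xi$, and apply (5). We obtain
$$F(\xi,x',y)+F(x,\xi,y)-2F(x,x',y)+6N^2v\le3\eta.\tag{6}$$
For $\xi=\bar x$, the terms involving $F$ sum to at least $-3N^2v$. Hence $N^2v\le\eta$.

It follows that $|F(x,x',y')-u_W(\bar x,y')|\le3\eta$ for every $y'$, and that $|6N^2T|\le6\eta$. So the two payoffs differ by at most $9\eta$, and each minimizer can gain at most $7\eta$ at $(\bar x,y)$.

Replacing $x$ and $x'$ by $\bar x$ changes the $F$ terms in (6) by at most $9\eta$ in total. Thus
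$$F(\xi,\bar x,y)+F(\bar x,\xi,y)-2F(\bar x,\bar x,y)\le12\eta.$$
If $\xi$ differs from $\bar x$ in one block, the left side equals $u_W(\xi,y)-u_W(\bar x,y)$, because $W$ vanishes within blocks. ∎

*Proof of Theorem 1.2.* Let $\eta=\epsilon_0/20$. Since $\eta/R=\Omega(N^{-9})$, we can choose $c$ so that $\epsilon\le\eta/R$. An $\epsilon$-stable rule on the games $\tilde u_W/R$ then gives an $\eta$-stable rule $\tilde V$ on the games $\tilde u_W$.

For each rational $W$, choose an $\eta$-equilibrium with payoff $\tilde V(\tilde u_W)$. Apply Lemma 4.1, and let $V(u_W)$ be the resulting payoff. For sufficiently close weight matrices, the values of $V$ differ by at most $9\eta+\eta+9\eta<\epsilon_0$. Hence $V$ is $\epsilon_0$-stable.

Take $W$ to be the weight matrix of $E_s$. By Theorem 3.8, we have $\tilde V(\tilde u_W)\ge-\zeta-9\eta$ if the machine accepts, and $\tilde V(\tilde u_W)<-\theta+9\eta$ if it rejects. An approximation within $\eta$ distinguishes the two cases. ∎

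## 5 Upper bounds

### 5.1 A continuous selection

Let $\mathcal X$ and $\mathcal Y$ be the products of the maximizers' and minimizers' simplices, and let $b=\dim\mathcal Y$. Interiors and boundaries are taken in the affine hull, and homology has coefficients in $\mathbb F_2$.

For $Z\subseteq\mathcal X\times\mathcal Y$, write $Z_\partial=Z\cap(\mathcal X\times\partial\mathcal Y)$. We say that $Z$ *spans* if projection induces a surjection
$$H_b(Z,Z_\partial)\to H_b(\mathcal Y,\partial\mathcal Y)\cong\mathbb F_2.$$
The whole space spans, the empty set does not, and supersets of spanning sets span. Therefore
$$\operatorname{val}(u)=\sup\{t:\{u\ge t\}\text{ spans}\}$$
is finite and satisfies $|\operatorname{val}(u)-\operatorname{val}(u')|\le\|u-u'\|_\infty$.

**Lemma 5.1.** *The number $\operatorname{val}(u)$ is the payoff of an exact Nash equilibrium.*

*Proof.* At a mixed profile $z$, let $\varphi_a(z)$ be the positive part of the gain that the owner of $a$ obtains by switching to $a$, as in Nash [1951]. Set
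$$\Gamma=\sum_a\varphi_a^2,\qquad D_i=\sum_{a\text{ owned by }i}\varphi_a\,(\mathbf e_a-z_i).$$
Let $\Phi_\tau$ move each maximizer to $z_i+\tau D_i$ and each minimizer to $z_i-\tau D_i$. The latter may leave its simplex, so we extend $u$ as a polynomial.

The derivative of $u(\Phi_\tau z)$ at $\tau=0$ is $\Gamma(z)$, and $\|D\|^2=O(\Gamma)$. Fix $\tau>0$ small enough that, for all $z$, each $z_i+\tau D_i$ is a mixed strategy and
$$u(\Phi_\tau z)\ge u(z)+\tau\Gamma(z)/2.$$

Suppose that $t=\operatorname{val}(u)$ is not an equilibrium payoff. By compactness, $\Gamma$ is bounded away from zero near the level $u=t$. For some $\sigma>0$, the map $\Phi_\tau$ therefore sends the spanning set $Z=\{u\ge t-\sigma\}$ into
$$Z^+=\{z\in\mathcal X\times\mathcal Y^+:u(z)\ge t+\sigma\},$$
where $\mathcal Y^+$ is a sufficiently large polytope containing $\mathcal Y$ in its interior. Put $O=\mathcal Y^+\setminus\operatorname{int}\mathcal Y$ and $Z_O=Z^+\cap(\mathcal X\times O)$.

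For $0\le\tau'\le\tau$, the map $\Phi_{\tau'}$ never moves $y\in\partial\mathcal Y$ into $\operatorname{int}\mathcal Y$, because $y$ is the midpoint of its image and a point of $\mathcal Y$. Hence $\Phi_\tau$ followed by projection is homotopic to projection, as a map of pairs $(Z,Z_\partial)\to(\mathcal Y^+,O)$. Since $H_b(\mathcal Y^+,O)\cong H_b(\mathcal Y,\partial\mathcal Y)$, the map $H_b(Z^+,Z_O)\to H_b(\mathcal Y^+,O)$ is onto.

Let $Z'=Z^+\cap(\mathcal X\times\mathcal Y)$. Then $Z^+=Z'\cup Z_O$ and $Z'\cap Z_O=Z'_\partial$. These compact semialgebraic sets have a common triangulation, so excision shows that $Z'$ spans. This contradicts the definition of $t$. ∎

### 5.2 Polynomial space

*Proof of Theorem 1.3.* We first approximate $\operatorname{val}(u)$. Using partial sums as coordinates, write each simplex as $\{0\le t_1\le\dots\le t_d\le1\}$. Consider the hyperplanes on which a coordinate, or a difference of two coordinates, is a multiple of $1/L$. They give the Freudenthal triangulations of $\mathcal X\times\mathcal Y$ and of $\mathcal Y$, and projection is simplicial.

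Choose $L$, with polynomially many bits, so that $u$ varies by at most $\sigma=\epsilon/32$ on each cell. Let $K_t$ be the subcomplex of cells whose vertices all satisfy $u\ge t$. Then
$$\{u\ge t+\sigma\}\subseteq K_t\subseteq\{u\ge t-\sigma\}.$$

The complex $K_t$ spans exactly when it contains a $b$-chain whose boundary lies in $\mathcal X\times\partial\mathcal Y$ and whose projection covers one fixed $b$-cell of $\mathcal Y$ an odd number of times. This is a linear system over $\mathbb F_2$ of exponential size, and each entry is computable in polynomial time. Rank over $\mathbb F_2$ can be computed in space polylogarithmic in the matrix size [Mulmuley, 1987; Borodin, 1977]. We can therefore test spanning in polynomial space. Binary search gives $\hat v$ with $|\hat v-\operatorname{val}(u)|\le\epsilon/8$.

Now enumerate the mixed profiles on a sufficiently fine grid, again with polynomially many bits. Output the first $\epsilon$-equilibrium whose payoff is within $\epsilon/4$ of $\hat v$. One exists, by rounding the equilibrium of Lemma 5.1. The output payoff is within $3\epsilon/8$ of $\operatorname{val}(u)$. Games with $\|u-u'\|_\infty\le\epsilon/4$ thus receive payoffs that differ by at most $\epsilon$. ∎

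### 5.3 A single adversary

It remains to justify the middle row of Table 1.

**Proposition 5.2.** *For $n$ vs. 1 games, an $\epsilon$-stable rule can be computed in polynomial time with an NP oracle. For 2 vs. 1 polymatrix games and $\epsilon$ as in Theorem 1.2, every $\epsilon$-stable rule is NP-hard to approximate within $\epsilon$.*

*Proof.* The team maxmin value $\max_x\min_yu$ is 1-Lipschitz in $u$ and is an equilibrium payoff [von Stengel and Koller, 1997]. Use it in place of $\operatorname{val}$ in the preceding proof. Both the binary search and the grid search can then be done with an NP oracle.

For hardness, let $E$ be the system whose legal profiles are the proper 3-colorings of a given graph. Add three players whose only actions are $\alpha$, $\beta$, and $\star$. Every $\epsilon_0$-equilibrium of the identical-interest game $-C$, together with $y=(0,0)$, is an $\epsilon_0$-equilibrium of $u_W$ with the same payoff. The proof of Lemma 3.4(1–3) therefore applies to stable rules on the games $-C$.

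If a coloring exists, $E$ is high. Otherwise $C\ge1$ everywhere, and $E$ is low. The construction of Section 4, with $I$ and the second minimizer omitted, transfers this gap to 2 vs. 1 games. ∎

## 6 Conclusions and future research

Team zero-sum games admit equilibria with stable payoffs, which general-sum games do not. Once both teams have two players, however, every way of choosing such payoffs is PSPACE-hard, and polynomial space suffices.

Two questions remain. The first is the complexity of $\epsilon$-stable rules for 2 vs. 2 games when $\epsilon$ is a constant, since our gap is inverse polynomial. The second concerns randomized solvers that need only be stable in distribution. Along an exponentially long deformation, such a solver could slowly shift probability between high and low equilibria, and our argument does not exclude this.
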